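# Second Order Points of a Log-Exponential Smoothing: Limiting Stationarity for Lipschitz Problems and Local Minimality for Generic Definable Ones

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu, Pang, Lv and Xue proved that approximate second order points of a log-exponential regularization of a mathematical program with complementarity constraints (MPCC) have M-stationary limits under MPCC-LICQ. We apply the log-exponential mean to a whole Lipschitz function, using a Gaussian of width $\sigma$ and a temperature $t$. If $t/\sigma\to0$ and $\sigma^2/t\to0$, the limits of points with gradient $o(1)$ and Hessian bounded below by $-o(1/t)$ are exactly the limiting (Mordukhovich) stationary points. In dimension at least two, the condition $t/\sigma\to0$ is necessary, and our residual bound for exact second order points is sharp up to an absolute constant. For a definable Lipschitz function with a generic linear perturbation, we prove more. On a compact set, once the two ratios and the tolerances are small, every approximate second order point is close to a strict local minimizer. No Clarke regularity is assumed. Both conclusions fail for every fixed mollifier and for the pairwise log-exponential regularization. Applied to a penalty function of an MPCC, the results hold at feasible limits without constraint qualifications. A method using finitely many function values is given; its cost can be exponential in the dimension.

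**Key words:** *complementarity constraints, log-exponential smoothing, second order stationarity, limiting subdifferential, strict saddle property*

**Mathematics Subject Classification:** *90C30, 90C33, 90C46, 49J52*

## 1 Introduction

Our starting point is the mathematical program with complementarity constraints (MPCC)

$$\min_z\ f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad \min\{G(z),H(z)\}=0,\tag{1.1}$$

with twice continuously differentiable data on $\mathbb R^n$. Regularization methods, such as that of Scholtes [20], replace (1.1) by smooth problems. Kanzow & Schwartz [12] showed that the usual schemes guarantee at best C-stationarity when these problems are solved to approximate KKT points.

Xu, Pang, Lv & Xue [23] recovered M-stationarity by adding an approximate second order test. They replace each complementarity constraint by

$$-t\ln\big(e^{-G_i(z)/t}+e^{-H_i(z)/t}\big)=0.\tag{1.2}$$

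Their proof uses a negative Hessian term of order $1/t$, which appears when the two exponential weights are comparable. They assume MPCC-LICQ and show by an example that MPCC-MFCQ does not suffice. More recent methods weaken the constraint qualification by using smoothed augmented Lagrangians [21], or reach B-stationary points through combinatorial subproblems [16].

The theorem of [23] raises a question about smoothing in general. Can a second order test on a smoothed function remove the false stationary points of an arbitrary Lipschitz function, and can it single out the local minimizers?

The general theory of smoothing gives Clarke stationarity [5, 10], or stationarity for a conservative field [19]. Generic convergence to local minimizers is known for proximal and perturbed subgradient methods on weakly convex or Clarke regular definable functions [2, 6, 7]. Those assumptions exclude the concave kinks that complementarity creates. Guan & So [11] transfer second order conditions from a randomized smoothing when the gradient is Lipschitz. Cecil, Kou & Vixie [3] give a nested log-sum-exp smoothing whose local minimizers tend to a point that is not a local minimizer.

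We answer both parts of the question for the smoothing

$$F(x)=F_{\sigma,t}(x)=-t\ln\mathbb E\exp\big(-\psi(x+\sigma\xi)/t\big),\tag{1.3}$$

where $\psi:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz and $\xi$ is a standard Gaussian vector. Throughout, we write

$$\tau=\frac t\sigma,\qquad \kappa=\frac{\sigma^2}t,\qquad \omega=\tau\sqrt{n\ln\Big(1+\frac{L^2}{n\tau^2}\Big)}.$$

The main results are the following.

1. Every second order stationary point of $F$ is within $3\kappa\omega$ of a point where $\psi$ has a Fréchet subgradient of norm at most $6\omega$ (Theorem 3.1). For $n\ge2$, the order $\omega$ is optimal in all parameters (Theorem 3.3). As $\tau,\kappa\to0$, the gradients of $F$ that pass a coarse second order test recover exactly the limiting subdifferential (Corollary 3.2).
2. Let $\psi$ also be definable, for example semialgebraic, and add a generic linear term. On a compact set, for small $\tau$ and $\kappa$, a second order test with small but fixed tolerances accepts only points within $O(\|\nabla F(x)\|+\sigma)$ of strict local minimizers (Lemma 4.2 and Theorem 4.4).
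3. For every fixed mollifier, and for (1.2), there is a linear MPCC whose smoothed local minimizers converge although its reduced objective has no limiting stationary point. This persists for an open set of linear perturbations (Example 3.4).

The function (1.3) is not new. It is the Cole–Hopf solution of a viscous Hamilton–Jacobi equation, known as local entropy [4]. It underlies path integral control [22], and it approximates the Moreau envelope when $t\to0$ with $\kappa$ fixed [17]. The second result permits a different regime, in which $\tau$ stays fixed as $\sigma\to0$. The sampling weights then have moments bounded independently of $\sigma$. These bounds can be exponential in $n$. For general Lipschitz functions, Kornowski & Shamir [13] proved that an exponential oracle cost cannot be avoided in approaching points with small subgradients.

Section 2 introduces the smoothing and relates it to (1.1). Section 3 treats arbitrary Lipschitz functions, and Section 4 treats local minimizers. Section 5 gives an algorithm, and Section 6 concludes.

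We use the Euclidean norm and write $\Delta F$ for the trace of $\nabla^2F$. The Fréchet subdifferential is $\hat\partial\psi$. The limiting subdifferential $\partial\psi$ is the map whose graph is the closure of the graph of $\hat\partial\psi$ [18]. We put $\psi_\ell(x)=\psi(x)-\ell^Tx$. "Definable" refers to a fixed o-minimal structure on the real field [8].

## 2 A Log-Exponential Smoothing of the Whole Problem

**Definition 2.1.** (1) A point $x$ is *limiting stationary* for $\psi$ if $0\in\partial\psi(x)$.

(2) A feasible point $z$ of (1.1) is *M-stationary* if there are multipliers with

$$\nabla f(z)+\nabla g(z)\lambda+\nabla h(z)\mu-\nabla G(z)u-\nabla H(z)v=0,\qquad\lambda\ge0,\quad\lambda^Tg(z)=0,$$

such that, for all $i$, $u_iG_i(z)=v_iH_i(z)=0$ and either $u_iv_i=0$ or $u_i,v_i>0$.

If the constraints determine some variables as Lipschitz functions of the remaining, free, variables, one can smooth the reduced objective. In general, one can fix $\rho>0$ and use the penalty function

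$$P(z)=f(z)+\rho\big(\|\max\{g(z),0\}\|_1+\|h(z)\|_1+\|\min\{G(z),H(z)\}\|_1\big).\tag{2.1}$$

On any closed ball, $P$ agrees with a globally Lipschitz function, for instance its composition with the projection onto that ball.

**Lemma 2.2.** *A feasible point of (1.1) that is limiting stationary for $P$ is M-stationary.*

*Proof.* Consider a Fréchet subgradient $(\alpha,\beta)$ of $|\min\{a,b\}|$. If $a\ne b$, the component belonging to the larger argument vanishes. If $a=b>0$, there is no such subgradient. If $a=b\le0$, then $\alpha,\beta\le0$. Hence every limiting subgradient satisfies $\alpha\beta=0$ or $\alpha,\beta<0$. The sum and chain rules [18, 10.6 and 10.9] give the required multipliers, with $(u_i,v_i)=-\rho(\alpha_i,\beta_i)$. □

Now let $\psi$ be $L$-Lipschitz on $\mathbb R^n$. Note that $\sigma=\kappa\tau$ and $t=\kappa\tau^2$. Let $\pi_x$ be the probability measure with density proportional to $\exp(-\Psi(y)/t)$, where

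$$\Psi(y)=\psi(y)+\frac{\|y-x\|^2}{2\kappa}.$$

Denote its expectation by $\mathbb E_x$ and its covariance matrix by $\Sigma$. The function $F$ is real analytic, and differentiation of the Gaussian density gives

$$\nabla F(x)=\frac{x-\mathbb E_xy}{\kappa},\qquad \nabla^2F(x)=\frac1\kappa\Big(I-\frac{\Sigma}{\sigma^2}\Big).\tag{2.2}$$

The covariance plays the role of the negative Hessian term in [23].

Jensen's inequality and the Gaussian concentration inequality show that $0\le\mathbb E\psi(x+\sigma\xi)-F(x)\le\kappa L^2/2$. Therefore

$$|F(x)-\psi(x)|\le L\sigma\sqrt n+\kappa L^2/2.\tag{2.3}$$

Completing the square shows that the smoothing of $\psi_\ell$ is

$$x\mapsto F(x+\kappa\ell)-\ell^Tx-\kappa\|\ell\|^2/2.\tag{2.4}$$

**Definition 2.3.** A point $x$ is an *$(\varepsilon,\eta)$-second order point* of $F$ if $\|\nabla F(x)\|\le\varepsilon$ and $\nabla^2F(x)\succeq-\eta I$. If $\varepsilon=\eta=0$, it is a *second order point*.

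## 3 Convergence Results

A lower bound on the Hessian limits the spread of $\pi_x$. An entropy comparison turns this into a bound on a subgradient of $\psi$.

**Theorem 3.1.** *Let $\psi$ be $L$-Lipschitz, let $\sigma,t>0$ and $x\in\mathbb R^n$, and let $z$ minimize $\psi(\cdot)+\|\cdot-x\|^2/\kappa$. Then $\zeta=2(x-z)/\kappa$ belongs to $\hat\partial\psi(z)$, and*

$$\|\zeta\|^2\le8\big(\|\nabla F(x)\|^2-t\Delta F(x)\big)+16n\tau^2+4\omega^2.\tag{3.1}$$

*In particular, at an $(\varepsilon,\eta)$-second order point,*

$$\|\zeta\|^2\le8\varepsilon^2+8nt\eta+16n\tau^2+4\omega^2,\tag{3.2}$$

*and at a second order point, $\|\zeta\|\le6\omega$.*

*Proof.* The inclusion is Fermat's rule. Put $V(s)=\psi(x+\sigma s)/t$, which is $(L/\tau)$-Lipschitz. The point $s_0=(z-x)/\sigma$ minimizes $V(s)+\|s\|^2$, and $\zeta=-2\tau s_0$.

Under $\pi_x$, the variable $s=(y-x)/\sigma$ has density $p=Z^{-1}\exp(-V-\|s\|^2/2)$. By (2.2), its second moment is

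$$R^2:=\int\|s\|^2p=n+\frac{\|\nabla F(x)\|^2-t\Delta F(x)}{\tau^2}.\tag{3.3}$$

Since relative entropy is nonnegative,

$$-\ln Z\le\int\big(V+\tfrac12\|s\|^2\big)q+\int q\ln q\tag{3.4}$$

for every Gaussian density $q$. For $q=p$, the two sides are equal.

We first take $q=p$. The choice of $s_0$ gives $V(s)+\frac12\|s\|^2\ge V(s_0)+\|s_0\|^2-\frac12\|s\|^2$. Comparison with the standard Gaussian density gives $\int p\ln p\ge-\frac n2\ln2\pi-\frac12R^2$. Hence

$$-\ln Z\ge V(s_0)+\|s_0\|^2-R^2-\tfrac n2\ln2\pi.$$

Next, let $q$ be Gaussian with mean $s_0$ and covariance $\theta^2I$, where $\theta^{-2}=1+L^2/(n\tau^2)$. Then (3.4) gives

$$-\ln Z\le V(s_0)+\frac{L\theta\sqrt n}\tau+\tfrac12\|s_0\|^2+\tfrac n2(\theta^2-1)-\tfrac n2\ln(2\pi\theta^2).$$

Since $\theta\le1$ and $L\theta\sqrt n/\tau\le n$, the last two inequalities imply

$$\|s_0\|^2\le2R^2+2n+n\ln\theta^{-2}.$$

Multiplying by $4\tau^2$ and using (3.3) proves (3.1), and (3.2) follows.

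Finally, let $x$ be a second order point. If $L^2\ge n\tau^2$, then $n\tau^2\le\omega^2/\ln2$, and (3.2) gives $\|\zeta\|\le6\omega$. Otherwise $\omega^2\ge L^2\ln2$, and the bound follows from $\|\zeta\|\le L$. □

**Corollary 3.2.** *Let $\psi$ be Lipschitz and $F_k=F_{\sigma_k,t_k}$, with $\tau_k\to0$ and $\kappa_k\to0$. Then, for every $\bar x$,*

$$\partial\psi(\bar x)=\Big\{\lim_k\nabla F_k(x^k)\ \Big|\ x^k\to\bar x,\ \ \liminf_k\,t_k\lambda_{\min}\big(\nabla^2F_k(x^k)\big)\ge0\Big\}.$$

*Thus the limits of $(\varepsilon_k,\eta_k)$-second order points, over all tolerances with $\varepsilon_k\to0$ and $t_k\eta_k\to0$, are exactly the limiting stationary points.*

*Proof.* By (2.4), it suffices to show that $0$ belongs to one side if and only if it belongs to the other. If it belongs to the right side, Theorem 3.1 gives $\zeta^k\in\hat\partial\psi(z^k)$ with $\zeta^k\to0$ and $z^k=x^k-\kappa_k\zeta^k/2\to\bar x$. Hence $0\in\partial\psi(\bar x)$.

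Conversely, let $0\in\partial\psi(\bar x)$ and $\delta>0$. Some $z$ within $\delta$ of $\bar x$ has a Fréchet subgradient of norm at most $\delta$. Choose $r\in(0,\delta)$ such that $\psi(y)\ge\psi(z)-2\delta r$ whenever $\|y-z\|=r$.

By (2.3), for large $k$ the function $F_k+3\delta\|\cdot-z\|^2/r$ attains its minimum over the ball $\|y-z\|\le r$ in the interior. At that point, $\|\nabla F_k\|\le6\delta$ and $\nabla^2F_k\succeq-(6\delta/r)I$. Since $t_k\to0$, letting $\delta$ decrease slowly enough with $k$ gives the required sequence. □

The next theorem shows that the estimate and the condition $\tau_k\to0$ are both sharp. It uses a cone with a narrow descending channel, a device also used in [13].

**Theorem 3.3.** *Let $n\ge2$.*

*(1) For all $L,\sigma,t>0$, there is an $L$-Lipschitz semialgebraic $\psi$ such that $\nabla F(0)=0$ and $\nabla^2F(0)\succ0$, while every limiting subgradient of $\psi$, at every point, has norm at least $\omega/(3e^6)$.*

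*(2) For every $\tau_0>0$, there is a Lipschitz semialgebraic $\psi$ without limiting stationary points such that $\nabla F(0)=0$ and $\nabla^2F(0)\succ0$ whenever $t/\sigma\ge\tau_0$.*

*Proof.* Write $y=(y_1,y')$ and set

$$\varphi_b(y)=\min\{\|y\|,\ b\|y'\|-|y_1|\}.$$

This function is positively homogeneous and $(b+1)$-Lipschitz. At every point it decreases at rate at least one in some unit direction: increase $|y_1|$ if the second term is active, and otherwise move toward the origin. All its limiting subgradients therefore have norm at least one.

We claim that, if $a>0$ and $b\ge2\exp(6+6a^2/n)$, then

$$\mathbb E\big[(\xi_j^2-1)e^{-a\varphi_b(\xi)}\big]<0,\qquad j=1,\dots,n.\tag{3.5}$$

Put $r=\|\xi\|$. We have $-r\le\varphi_b(\xi)\le r$, and $\varphi_b(\xi)=r$ outside the event $\mathcal C=\{\|\xi'\|\le2r/b\}$. This event is independent of $r$.

The variable $\|\xi'\|^2/r^2$ has the beta distribution with parameters $(n-1)/2$ and $1/2$. Rescaling the beta integral shows that its distribution function at $s\in[0,1]$ is at most $s^{(n-1)/2}$. Thus

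$$\mathbb P(\mathcal C)\le(2/b)^{n-1}\le e^{-3n-3a^2}.$$

Gaussian integration by parts gives $\mathbb E[(\xi_j^2-1)e^{-ar}]=-\frac an\mathbb E[re^{-ar}]$. Since $e^{ar}-e^{-ar}\le2are^{ar}$, the left side of (3.5) is at most

$$-\frac an\,\mathbb E[re^{-ar}]+2a\,\mathbb P(\mathcal C)\,\mathbb E[r^3e^{ar}].$$

We have $\mathbb Er\ge\sqrt{n/2}\ge1$. Jensen's inequality with weight $r/\mathbb Er$ yields

$$\mathbb E[re^{-ar}]\ge e^{-a\sqrt{2n}}\ge e^{-a^2-n/2}.$$

The bounds $ar\le2a^2+r^2/8$ and $r^3\le10e^{r^2/8}$ give $\mathbb E[r^3e^{ar}]\le10\cdot2^{n/2}e^{2a^2}$. Now (3.5) follows from $20n(2e)^{n/2}<e^{3n}$, which holds for $n\ge2$.

Suppose that $\psi(\sigma s)/t=a\varphi_b(s)$. By symmetry, $\pi_0$ has mean zero and diagonal covariance. By (3.5) and (2.2), $\nabla F(0)=0$ and $\nabla^2F(0)\succ0$.

For (2), take $\psi=\varphi_b$ with $b=2\exp(6+6/(n\tau_0^2))$, and use $a=1/\tau$.

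For (1), take $\psi=a\tau\varphi_b$ with $a=\omega/(3e^6\tau)$ and $b=2\exp(6+6a^2/n)$. Only the Lipschitz constant remains to be checked. With $S=L^2/(n\tau^2)$, we have $e^{6a^2/n}\le(1+S)^{1/4}$. Since $\ln(1+S)\le S/\sqrt{1+S}$,

$$a\tau(b+1)\le\omega(1+S)^{1/4}\le\tau\sqrt{nS}=L.\qquad\square$$

The following example shows that (1.3) cannot be replaced by a mollifier or by (1.2).

**Example 3.4.** For $b>0$ and $\|\ell\|_\infty\le1/2$, consider the linear MPCC in $(x,w)\in\mathbb R^2\times\mathbb R^3$

$$\begin{aligned}\min\quad&2w_1-x_1+2w_2-x_2-2w_3-\ell^Tx\\ \text{s.t.}\quad&\min\{w_i,\ w_i-x_i\}=0,\quad i=1,2,\\&\min\{w_3,\ w_3-x_1+b(2w_2-x_2)\}=0.\end{aligned}$$

Its reduced objective is $\phi_b(x)-\ell^Tx$, where

$$\phi_b(x)=|x_1|+|x_2|-2\max\{0,\ x_1-b|x_2|\}.$$

At every point, this objective decreases at rate at least $1/2$: reduce $|x_2|$ if $x_2\ne0$, and otherwise increase $x_1$. So it has no limiting stationary point. By Theorem 3.1, its smoothing (1.3) has no second order point when $\tau$ is small.

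Let $\varrho$ be any probability density on $\mathbb R^2$ with finite first moment, and put $S_\sigma\phi(x)=\int\phi(x+\sigma s)\varrho(s)\,ds$. As $b\to\infty$, $\phi_b$ increases to $\|\cdot\|_1$ almost everywhere, and $|\phi_b|\le\|\cdot\|_1$. Dominated convergence and Dini's theorem show that $S_1\phi_b\to S_1\|\cdot\|_1$ locally uniformly.

The limit, minus $\ell^Tx$, is at least $\|x\|_1/2$ minus a constant. Hence one large $b$ makes $S_1\phi_b-\ell^Tx$ have a local minimizer $\hat x$ for every admissible $\ell$. By homogeneity, $\sigma\hat x$ is a local minimizer of the mollified objective at width $\sigma$, and $\sigma\hat x\to0$.

The same argument applies to (1.2), which replaces each $\max\{0,s\}$ by $t\ln(1+e^{s/t})$. For $t=1$ and $i=1,2$, we then have $2w_i-x_i\ge\max\{|x_i|,2\ln2\}$. Thus $w_3\to0$ locally uniformly as $b\to\infty$, and homogeneity in $(x,t)$ again gives local minimizers tending to the origin.

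The origin is M-stationary for this MPCC, with $(u_i,v_i)=(1-\ell_i,1+\ell_i)$ for $i=1,2$ and $(u_3,v_3)=(-2,0)$. Corollary 3.2 therefore excludes some points that M-stationarity accepts.

## 4 Convergence to Local Minimizers

Section 3 uses only negative curvature of order $1/t$. Excluding the remaining saddle points requires an estimate of the Hessian with an error that is a small constant.

We use active manifolds, as in [6, 7, 9]. Let $\mathcal M$ be a $C^4$ submanifold on which $\psi$ is $C^4$. Near a point of $\mathcal M$, let $\Pi$ be the nearest point projection onto $\mathcal M$, and put

$$d(y)=\|y-\Pi y\|,\qquad\bar\psi=\psi\circ\Pi.$$

Let $Q(y)$ be the orthogonal projector onto the tangent space at $\Pi y$. The maps $\Pi$, $Q$ and $\bar\psi$ are $C^3$. On $\mathcal M$, $\nabla\bar\psi$ is the Riemannian gradient $\nabla_{\mathcal M}\psi$. We allow $\mathcal M$ to have dimension $0$ or $n$.

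**Definition 4.1.** A limiting stationary point $\bar x$ is *nondegenerate* if there are such a manifold through $\bar x$, a neighborhood $U$ of $\bar x$, and $c,C>0$ with the following properties.

- (N1) Every Fréchet subgradient at a point of $U\setminus\mathcal M$ has norm at least $c$.
- (N2) $\psi(y)\ge\bar\psi(y)+c\,d(y)$ for $y\in U$.
- (N3) $\|Q(y)\nabla\psi(y)-\nabla\bar\psi(y)\|\le C\,d(y)$ for almost every $y\in U$.
- (N4) $\nabla\bar\psi(\bar x)=0$, and $A=\nabla^2\bar\psi(\bar x)$ is nonsingular on the tangent space $T$ at $\bar x$.

By (N1) and (N4), such a point is isolated among the limiting stationary points. Since $\nabla\bar\psi$ vanishes along the normal fiber through $\bar x$, we have $A=Q(\bar x)AQ(\bar x)$. By (N2) and (N4), $\bar x$ is a local minimizer exactly when $A$ is positive definite on $T$, and it is then strict.

The next lemma is essentially known from [7, 9]; we prove the form needed here. We use the following consequence of Verdier stratification [15], proved in [2]. For a definable Lipschitz $\psi$, there is a finite partition of $\mathbb R^n$ into definable $C^4$ manifolds on which $\psi$ is $C^4$, with this property: every point of a stratum $\mathcal M$ has a neighborhood $U$ and a constant $C$ such that

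$$\|Q(y')\nabla\psi(y)-\nabla_{\mathcal M}\psi(y')\|\le C\|y-y'\|\tag{4.1}$$

for almost every $y\in U$ and every $y'\in\mathcal M\cap U$.

**Lemma 4.2.** *Let $\psi$ be Lipschitz and definable. For almost every $\ell\in\mathbb R^n$, all limiting stationary points of $\psi_\ell$ are nondegenerate.*

*Proof.* For each stratum $\mathcal M$, let $\Gamma_{\mathcal M}$ be the part of the graph of $\hat\partial\psi$ over $\mathcal M$. It lies in the $n$-dimensional manifold

$$\Lambda_{\mathcal M}=\{(x,\ell)\mid x\in\mathcal M,\ Q(x)\ell=\nabla_{\mathcal M}\psi(x)\}.$$

The definable sets $\operatorname{cl}\Gamma_{\mathcal M}\setminus\Gamma_{\mathcal M}$ and $\Gamma_{\mathcal M}\setminus\operatorname{int}_{\Lambda_{\mathcal M}}\Gamma_{\mathcal M}$ have dimension less than $n$ [8]. For every stratum, discard their projections onto $\ell$, together with the critical values of the projection of $\Lambda_{\mathcal M}$ onto $\ell$. By Sard's theorem, only a null set is discarded.

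Fix a remaining $\ell$ and a limiting stationary point $\bar x$ of $\psi_\ell$. The pair $(\bar x,\ell)$ lies in some $\operatorname{cl}\Gamma_{\mathcal M}$. Whenever it does, it lies in $\Gamma_{\mathcal M}$, so $\mathcal M$ must be the stratum containing $\bar x$. The pair thus has positive distance from the graphs over all other strata. This is (N1).

Inequality (4.1) is unchanged by a linear perturbation. Taking $y'=\Pi y$ and using the Lipschitz continuity of $\nabla\bar\psi_\ell$ gives (N3).

Choose a local parametrization $m(s)$ of $\mathcal M$ with $m(0)=\bar x$, and an orthonormal normal frame $E(s)$. Near $(\bar x,\ell)$, the projection of $\Lambda_{\mathcal M}$ takes the form

$$(s,w)\mapsto\ell+\nabla\bar\psi_\ell(m(s))+E(s)w,$$

where $\nabla\bar\psi_\ell(\bar x)=0$. Its derivative at the origin is nonsingular, which gives (N4).

Since $(\bar x,\ell)$ is interior to $\Gamma_{\mathcal M}$ in $\Lambda_{\mathcal M}$, all sufficiently short normal vectors belong to $\hat\partial\psi_\ell(\bar x)$. The function

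$$D(s,w)=\psi_\ell(m(s)+E(s)w)-\psi_\ell(m(s))$$

therefore satisfies $D(0,w)\ge2c\|w\|$ for some $c>0$ and all small $w$. By (4.1) and the boundedness of $\nabla\psi$, we have $\nabla_sD=O(\|w\|)$ almost everywhere. Fubini's theorem and continuity give $|D(s,w)-D(0,w)|\le C\|s\|\|w\|$. Thus $D(s,w)\ge c\|w\|$ near the origin, which is (N2). □

The main estimate is the following.

**Lemma 4.3.** *Let $\bar x$ be a nondegenerate limiting stationary point of a Lipschitz function $\psi$. There are $\delta_0,\gamma,C_0>0$ such that, whenever*

$$\tau\le\delta_0,\qquad\kappa\le\delta_0,\qquad\|x-\bar x\|\le\delta_0,\qquad d(x)\le\delta_0\kappa,\tag{4.2}$$

*we have*

$$\|x-\bar x\|\le C_0\big(\|\nabla F(x)\|+\sigma\big).\tag{4.3}$$

*Moreover, under (4.2), $\nabla^2F(x)\succeq\gamma I$ if $\bar x$ is a local minimizer, and $\lambda_{\min}(\nabla^2F(x))\le-\gamma$ otherwise.*

*Proof.* Assume (4.2) with a small number $\delta\le1$ in place of $\delta_0$. All implied constants are independent of $\delta,x,\sigma,t$. Fix a closed ball $B\subset U$ with center $\bar x$ and radius $r_0$.

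*Step 1: the center of $\pi_x$.* Let $\hat y$ minimize $\Psi$ over $\mathcal M\cap B$. Comparison with $\Pi x$ gives $\|\hat y-x\|\le2\kappa L+d(x)$. Thus $\hat y-\bar x=O(\delta)$, and $\hat y$ is interior to $B$. Put

$$\hat Q=Q(\hat y),\qquad r(y)=\|y-\hat y\|,\qquad w(y)=\|(I-\hat Q)(y-\hat y)\|.$$

Taylor expansion of $\Pi$ gives, on $B$,

$$y-\Pi y=(I-\hat Q)(y-\hat y)+O(r^2),\qquad d=w+O(r^2).\tag{4.4}$$

The vector $\nu=\nabla\bar\psi(\hat y)+(\hat y-x)/\kappa$ is normal to $\mathcal M$ at $\hat y$, by minimality. The vector $\nabla\bar\psi(\hat y)$ is tangent and is $O(\delta)$. Applying (4.4) at $y=x$, we obtain

$$\nu=(I-\hat Q)(\hat y-x)/\kappa=O(\delta),\qquad\hat y-x=O(\delta\kappa).\tag{4.5}$$

*Step 2: moments of $\pi_x$.* On $B$,

$$\Psi(y)-\Psi(\hat y)=\psi(y)-\bar\psi(y)+\nu^T(y-\hat y)+\frac{r^2}{2\kappa}+O(r^2).$$

Here $c\,d\le\psi-\bar\psi\le L\,d$ and $|\nu^T(y-\hat y)|\le\|\nu\|w$. For small $\delta$, (4.4) and (4.5) imply

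$$\frac{r^2}{4\kappa}+\frac c2w\ \le\ \Psi(y)-\Psi(\hat y)\ \le\ \frac{r^2}\kappa+(L+1)w.\tag{4.6}$$

Outside $B$ we have $r\ge r_0/2$. There $w=O(r^2)$, and Lipschitz continuity gives $\Psi(y)-\Psi(\hat y)=r^2/(2\kappa)+O(r^2)$. So (4.6) holds on all of $\mathbb R^n$.

Write $y-\hat y=\sigma s+ts'$, with $s$ tangent and $s'$ normal at $\hat y$. Since $\tau\le1$, (4.6) bounds $\exp(-(\Psi(y)-\Psi(\hat y))/t)$ below and above by

$$\exp\big(-\|s\|^2-\|s'\|^2-(L+1)\|s'\|\big)\quad\text{and}\quad\exp\big(-\|s\|^2/4-c\|s'\|/2\big).$$

Consequently,

$$\mathbb E_xr^4=O(\sigma^4),\qquad\mathbb E_xw^2=O(t^2),\qquad\Sigma=O(\sigma^2).\tag{4.7}$$

*Step 3: integration by parts along the manifold.* Let $b$ be a unit tangent vector at $\hat y$. Fix a smooth cutoff $\chi$, supported in $B$ and equal to one on the concentric ball of half the radius. Define

$$X(y)=\chi(y)Q(y)b+(1-\chi(y))b.$$

Then $X$ and its first derivatives are bounded, and $X=b+O(r)$. Put $\hat A=\nabla^2\bar\psi(\hat y)$. For almost every $y\in\mathbb R^n$,

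$$X^T\nabla\psi(y)=b^T\nabla\bar\psi(\hat y)+b^T\hat A(y-\hat y)+O(w+r^2).$$

On the smaller ball, this follows from (N3), (4.4) and Taylor's theorem. Elsewhere it holds because $r\ge r_0/4$ and $\nabla\psi$ is bounded. Together with (4.5), it gives

$$\kappa X^T\nabla\Psi-\sigma^2\operatorname{div}X=b^T(y-x)+\kappa b^T\nabla\bar\psi(\hat y)+\kappa b^T\hat A(y-\hat y)+R,\tag{4.8}$$

where $R=O(\kappa w+r^2+\delta\kappa r+\sigma^2)$. Since $\kappa t=\sigma^2=\tau\kappa\sigma$, (4.7) yields

$$(\mathbb E_xR^2)^{1/2}=O(\delta\kappa\sigma).\tag{4.9}$$

The density of $\pi_x$ is locally Lipschitz and has Gaussian decay. For every affine function $\phi$, integration by parts therefore gives

$$\mathbb E_x\big[\phi\,(\kappa X^T\nabla\Psi-\sigma^2\operatorname{div}X)\big]=\sigma^2\,\mathbb E_x[X^T\nabla\phi].\tag{4.10}$$

*Step 4: the error bound.* Take $\phi=1$ in (4.10). By (2.2) and (4.7)–(4.9),

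$$b^T\nabla\bar\psi(\hat y)=b^T\nabla F(x)+O(\sigma).$$

Since $\nabla\bar\psi(\hat y)$ is tangent, its norm is at most $\|\nabla F(x)\|+O(\sigma)$. By (N4), $\|\hat y-\bar x\|=O(\|\nabla\bar\psi(\hat y)\|)$. Also, (2.2) gives $\|x-\hat y\|\le\kappa\|\nabla F(x)\|+\mathbb E_xr$. These estimates prove (4.3).

*Step 5: the Hessian.* Now take for $\phi$ the coordinates of $y-\mathbb E_xy$, whose $L^2(\pi_x)$ norms are $O(\sigma)$. The constant terms of (4.8) drop out. By the Cauchy–Schwarz inequality and $\sigma^3=\tau\kappa\sigma^2$,

$$\Sigma b+\kappa\Sigma\hat Ab=\sigma^2b+O(\delta\kappa\sigma^2).$$

In view of (2.2), this says that

$$\nabla^2F(x)\hat Q=\sigma^{-2}\Sigma\hat A\hat Q+O(\delta).\tag{4.11}$$

In particular, $\nabla^2F(x)\hat Q$ is bounded. Using (2.2) again, we get $\sigma^{-2}\Sigma\hat Q=\hat Q+O(\delta)$. Both $\hat A\hat Q$ and $\hat QA$ equal $A+O(\delta)$. Substitution in (4.11) gives

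$$\nabla^2F(x)\hat Q=A+O(\delta).\tag{4.12}$$

For a unit vector $e\in\ker\hat Q$, (4.7) gives $e^T\Sigma e=O(t^2)=O(\delta^2\sigma^2)$. Hence, for small $\delta$,

$$e^T\nabla^2F(x)e\ge\frac1{2\kappa}\ge1.\tag{4.13}$$

If $\bar x$ is not a local minimizer, $A$ has a unit eigenvector $b_0\in T$ with a negative eigenvalue. Testing (4.12) with $\hat Qb_0=b_0+O(\delta)$ gives the asserted negative curvature.

If $\bar x$ is a local minimizer, (4.12) shows that the tangent block of $\nabla^2F(x)$ is uniformly positive definite and that the mixed block is $O(\delta)$. The normal block satisfies (4.13). Fixing a sufficiently small $\delta_0$ completes the proof. □

**Theorem 4.4.** *Let $\psi$ be Lipschitz, and suppose that all its limiting stationary points are nondegenerate. This holds for almost every linear perturbation of a definable Lipschitz function. For every compact set $\Omega$, there are $\delta,C>0$ such that the following statements hold whenever $t/\sigma\le\delta$ and $\sigma^2/t\le\delta$.*

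*(1) For every $(\delta,\delta)$-second order point $x\in\Omega$ of $F$, there is a strict local minimizer $\bar x\in\Omega$ of $\psi$ with*

$$\|x-\bar x\|\le C\big(\|\nabla F(x)\|+\sigma\big),\qquad\nabla^2F(x)\succeq\delta I.$$

*(2) If the boundary of $\Omega$ contains no limiting stationary point, then the second order points of $F$ in $\Omega$ correspond one-to-one to the local minimizers of $\psi$ in $\Omega$. Corresponding points are at distance at most $C\sigma$.*

*Proof.* The limiting stationary points form a closed discrete set, so only finitely many lie in $\Omega$. Choose $\delta_0,\gamma,C_0$ in Lemma 4.3 for all of them at once, and put $C=C_0$.

(1) Let $z$ and $\zeta$ be given by Theorem 3.1. Since $t=\kappa\tau^2\le\delta^3$, (3.2) shows that $\|\zeta\|\to0$ as $\delta\to0$, uniformly in the admissible $x,\sigma,t$. Moreover, $\|x-z\|=\kappa\|\zeta\|/2$.

By compactness and the closedness of the graph of $\partial\psi$, both $x$ and $z$ are arbitrarily close to a limiting stationary point $\bar x\in\Omega$ when $\delta$ is small. Condition (N1) then forces $z$ to lie on the manifold of $\bar x$. Hence

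$$d(x)\le\kappa\|\zeta\|/2\le\delta_0\kappa,$$

and Lemma 4.3 applies. If $\delta<\gamma$, the case of negative curvature is excluded. This proves (1).

(2) Let $\bar x\in\Omega$ be a local minimizer. It is strict and interior to $\Omega$. By (2.3), $F$ has a local minimizer in any prescribed neighborhood of $\bar x$ when $\delta$ is small. By (1), this minimizer is within $C\sigma$ of $\bar x$.

Since $C\sigma=C\tau\kappa$, the whole ball of radius $C\sigma$ about $\bar x$ satisfies (4.2) for small $\delta$. Thus $F$ is strictly convex on that ball and has exactly one stationary point there. These balls are disjoint for small $\delta$, and by (1) they contain all second order points in $\Omega$. □

We return to (1.1).

**Theorem 4.5.** *Let $\psi$ be a Lipschitz function that agrees with the penalty (2.1) on a closed ball $\Omega$, and let $\tau_k,\kappa_k\to0$. Let $z^k$ be $(\varepsilon_k,\eta_k)$-second order points of the smoothings of $\psi_\ell$, with $\varepsilon_k\to0$ and $t_k\eta_k\to0$. Suppose that $z^k$ converges to a feasible point $z^*\in\operatorname{int}\Omega$.*

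*(1) For every $\ell$, including $\ell=0$, the point $z^*$ is M-stationary for (1.1) with objective $f(z)-\ell^Tz$.*

*(2) If $\psi$ is definable, $\ell$ lies outside a null set depending only on $\psi$, and $\eta_k\to0$, then $z^*$ is a strict local minimizer of that problem, and $\|z^k-z^*\|=O(\varepsilon_k+\sigma_k)$.*

*Proof.* Part (1) follows from Corollary 3.2 and Lemma 2.2. For (2), Lemma 4.2 and Theorem 4.4 place $z^k$ within $O(\varepsilon_k+\sigma_k)$ of a finite set of strict local minimizers of $\psi_\ell$. Hence $z^*$ is one of them. Near $z^*$, the function $\psi_\ell$ equals the objective on the feasible set. □

No constraint qualification is used. Feasibility of the limit is an assumption, since a penalty function can have infeasible local minimizers. This issue does not arise when a reduced objective is smoothed.

## 5 A Second Order Sampling Method

We show that the test in Theorem 4.4 can be met using finitely many values of $\psi$. Fix $\tau$, set $t=\tau\sigma$, and define

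$$W(\xi)=\exp\big(-[\psi(x+\sigma\xi)-\psi(x)]/t\big),\qquad m_j=\mathbb E[W(\xi)\,\xi^{\otimes j}].$$

Formula (2.2) becomes

$$\nabla F(x)=-\tau\frac{m_1}{m_0},\qquad\nabla^2F(x)=\frac\tau\sigma\Big(I-\frac{m_2}{m_0}+\frac{m_1m_1^T}{m_0^2}\Big).\tag{5.1}$$

We have $e^{-L\|\xi\|/\tau}\le W\le e^{L\|\xi\|/\tau}$. So $m_0$ is bounded away from zero, and the integrands have bounded variances, uniformly in $x$ and $\sigma$.

The third derivative of $F$ is $-\tau/\sigma^2$ times the third central moment of $\xi$ under the weight $W/m_0$. Hence $\nabla^2F$ is Lipschitz with constant

$$L_3=\frac{8\tau}{\sigma^2}\cdot\frac{\mathbb E[\|\xi\|^3e^{L\|\xi\|/\tau}]}{\mathbb E[e^{-L\|\xi\|/\tau}]}.$$

**Algorithm 1.**

- **Step 0 (Initialization).** Choose $x^1$, numbers $\sigma,\tau,\eta>0$, and $\beta\in(0,1)$. Set $s=\eta/(4L_3)$, $\alpha=\min\{\sigma/4,\eta s/24\}$ and $k=1$.
- **Step 1 (Estimation).** Estimate the entries of $m_0,m_1,m_2$ at $x^k$ by medians of sample means. Use (5.1) to form a vector $\hat g$ and a symmetric matrix $\hat B$. Take enough samples that, with probability at least $1-\beta/(2k^2)$,
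$$\|\hat g-\nabla F(x^k)\|\le\alpha,\qquad\|\hat B-\nabla^2F(x^k)\|\le\eta/4.$$
- **Step 2 (Gradient step).** If $\|\hat g\|>\sigma$, set $x^{k+1}=x^k-\kappa\hat g$ and go to Step 4.
- **Step 3 (Curvature step).** If $\hat B\succeq-\frac\eta2I$, stop. Otherwise choose a unit vector $e$ with $e^T\hat Be<-\eta/2$ and $\hat g^Te\le0$, and set $x^{k+1}=x^k+se$.
- **Step 4.** Increase $k$ by one and return to Step 1.

**Theorem 5.1.** *Let $\psi$ satisfy the assumptions of Theorem 4.4 and have bounded sublevel sets. Given $x^1$, there is $\delta>0$ such that the following holds for fixed $\tau,\eta\in(0,\delta]$ and all sufficiently small $\sigma$. With probability at least $1-\beta$, Algorithm 1 stops within $O(\sigma)$ of a strict local minimizer of $\psi$, after*

$$O\big(\sigma^{-8}\ln(1/(\beta\sigma))\big)$$

*function evaluations. The implied constants depend on $\psi,n,x^1,\tau$ and $\eta$.*

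*Proof.* Take $\delta$ from Theorem 4.4 for $\Omega=\{x\mid\psi(x)\le\psi(x^1)+1\}$. Both $s$ and $\alpha$ are of order $\sigma^2$. By the variance bounds and the standard median-of-means estimate, Step 1 needs $O(\sigma^{-4}\ln(2k^2/\beta))$ samples. With probability at least $1-\beta$, all estimates have the required accuracy. We argue on this event.

Since $\nabla^2F\preceq I/\kappa$, a gradient step decreases $F$ by at least

$$\kappa\|\hat g\|^2/2-\kappa\alpha\|\hat g\|\ge\kappa\sigma^2/4.$$

A curvature step decreases $F$ by at least

$$-\alpha s+\eta s^2/8-L_3s^3/6\ge\eta s^2/24.$$

Both amounts are at least a constant times $\sigma^4$. By (2.3), the iterates stay in $\Omega$, and the total decrease is bounded independently of $\sigma$. The algorithm therefore stops after $O(\sigma^{-4})$ iterations. The final iterate is a $(5\sigma/4,3\eta/4)$-second order point, and Theorem 4.4 applies. □

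The exponent $8$ does not depend on the dimension, and we have not optimized it. The threshold $\delta$ depends on $\psi$ and is not computed by the algorithm.

## 6 Conclusion

The second order mechanism of [23] extends to every Lipschitz function when the log-exponential mean is applied to the whole problem. As $t/\sigma$ and $\sigma^2/t$ tend to zero, a coarse Hessian test recovers exactly the limiting subdifferential. For generic definable Lipschitz functions, a test with small fixed tolerances isolates the local minimizers on compact sets, without Clarke regularity. Fixed mollifiers and the pairwise regularization (1.2) have neither property in general. The price is an $n$-dimensional integral in place of a closed formula. We report no numerical experiments and make no claim of efficiency in high dimension.
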